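# The Exchange Algorithm for Entropic Optimal Transport: Optimal Mixing at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange algorithm couples $D$ samples of size $N$ by repeatedly swapping two points of one sample. It is the standard sampler for permutation models, conditional permutation tests and conditional inference about dependence, and it is a particle method for multimarginal entropic optimal transport. In this paper, we determine the order of its mixing time. For every bounded cost, every regularization strength and every fixed $D$, the algorithm mixes in $\Theta(N\log N)$ steps. No smoothness, convexity or weak interaction is required. If $B$ bounds the ratio between the Gibbs weights of two tuples, the relaxation time is at most $2B^2DN$ as soon as $N\ge16B^2$, and the order $B^2DN$ cannot be improved in general. We also show that a stationary tuple is within $8DB^3/N$ of the entropic transport plan in KL divergence, and we obtain a randomized polynomial-time approximation scheme for multidimensional permanents with entries in any fixed positive interval.

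## 1 Introduction

Entropic optimal transport (EOT) is a basic tool for building a joint distribution with prescribed marginals. Consider $D$ samples, each with $N$ points labeled by $[N]$, and a cost $c(e)$ for each tuple $e\in[N]^D$. With regularization $\varepsilon>0$, the EOT plan is

$$
\pi=\arg\min_{p}\ \mathbb E_p[c]+\varepsilon\,\mathrm{KL}\Big(p\,\Big\|\,\prod_{i=1}^Dp_i\Big),\tag{1.1}
$$

where $p$ ranges over distributions on $[N]^D$ whose marginals $p_i$ are uniform. The Sinkhorn algorithm solves (1.1) by rescaling an array with $N^D$ entries (Cuturi, 2013; Lin et al., 2022).

Many statistical procedures need a random pairing of the actual data points. A *matching* $M$ arranges the samples into $N$ tuples and uses every point once. The counterpart of (1.1) is the Gibbs distribution

$$
\mu(M)\propto\exp\Big(-\frac1\varepsilon\sum_{e\in M}c(e)\Big).\tag{1.2}
$$

It appears in exponential families of permutations (Mukherjee, 2016), the conditional permutation test (Berrett et al., 2020) and minimum information dependence models (Sei and Yano, 2024).

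The usual way to sample from (1.2) is the *exchange algorithm*. It proposes to swap two points of one sample and accepts or rejects the proposal. Each step evaluates the cost four times and preserves the marginals exactly. For zero cost and $D=2$, this is the random transposition shuffle, which mixes in order $N\log N$ steps. Whether the same holds for a general bounded cost has, to our knowledge, remained open even for $D=2$. For $D\ge3$ we know of no earlier polynomial bound.

In this paper, we settle the question. Let

$$
B=\exp\big((\max c-\min c)/\varepsilon\big).
$$

For fixed $D$ and $B$, and uniformly over costs, we prove that the mixing time satisfies

$$
\big(\tfrac14-o(1)\big)\,DN\log N\ \le\ t_{\rm mix}\ \le\ \big(4+o(1)\big)\,B^2DN\log N .\tag{1.3}
$$

Thus there is no critical regularization below which the order of the mixing time changes.

The idea is to split each Gibbs weight into a constant and a remainder. Tuples assigned to the constant are uniformly matched. The other tuples carry all the dependence, and they interact through the constraint that no point is used twice. This interaction is positive semidefinite up to an error of order $B^2/N$, however large the cost and however many marginals there are.

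Section 2 defines the algorithm and the splitting. Section 3 gives examples. Section 4 states the results, and Section 5 discusses their limits. The appendices contain the proofs.

**Related Work.** For uniform permutations, Diaconis and Shahshahani (1981) found the spectrum and mixing time of random transpositions. Gao and Quastel (2003), Goel (2004) and Bobkov and Tetali (2006) proved entropy decay. With zero-one weights and $D=2$, the exchange algorithm is the switch chain of Diaconis et al. (2001), which mixes in polynomial time on monotone graphs (Dyer et al., 2017). Other samplers are available for $D=2$. Jerrum et al. (2004) handle arbitrary nonnegative weights in polynomial time of much higher degree, and Zhong (2021) analyzes hit-and-run algorithms for two specific costs.

For many marginals, the closest result is due to Caputo and Morellini (2025), following Caputo and Sinclair (2024). They prove entropy decay for exchange dynamics at the optimal order in $N$. Their marginals are binary, and their cost is an Ising interaction with a nonnegative definite matrix of norm below $1/2$. Here all $N$ points may be distinct and the cost is an arbitrary array. Greedy swap methods for unregularized transport are studied by Sadr and Gorji (2024) and Jiang et al. (2026).

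The static relation between (1.1) and (1.2) is studied by Mukherjee (2016), Harchaoui et al. (2024), Sei and Yano (2024) and Duan et al. (2026). For $D\ge3$, Barvinok and Samorodnitsky (2011) approximate the normalizing constant within a polynomial factor. Barvinok (2017) reaches any relative error in quasi-polynomial time when the weights are close enough to constant.

Our proofs adapt several known techniques. The splitting is an auxiliary-variable construction in the manner of Edwards and Sokal (1988). We use the Bochner identity of Boudou et al. (2006). That positive semidefinite interactions can give a spectral gap at high density was observed by Kondratiev et al. (2013), and Chen et al. (2025) prove a related result for the hard-core model. To pass from variance to entropy, we use the link between tilted covariances and entropic independence (Anari et al., 2022) and a localization process (Chen et al., 2021; Chen and Eldan, 2022).

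## 2 The Exchange Algorithm

### 2.1 Matchings and swaps

Let $D,N\ge2$. Two tuples are *disjoint* if they differ in every coordinate. A *partial matching* is a set of pairwise disjoint tuples, and a *matching* is a partial matching of size $N$. Put $A(e)=\exp((\max c-c(e))/\varepsilon)$, so that

$$
\mu(M)\propto\prod_{e\in M}A(e).
$$

**Assumption 1 (Bounded weights).** $1\le A(e)\le B$ for all $e\in[N]^D$.

This is our only assumption on the cost. Adding functions of single coordinates to $c$ does not change $\mu$, so one may do this first to reduce $B$.

A *swap* $\tau$ is specified by a coordinate $i$ and two labels $a\ne b$. The matching $\tau M$ is obtained by exchanging $a$ and $b$ in coordinate $i$.

> **Algorithm 1 (One exchange step).** Draw $\tau$ uniformly from the $D\binom N2$ swaps. Replace $M$ by $\tau M$ with probability $\min\{1,\mu(\tau M)/\mu(M)\}$.

We let steps occur at rate one and write $P_t$ for the law at time $t$, that is, after a Poisson($t$) number of steps. The Dirichlet form is

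$$
\mathcal E(f,g)=\frac1{2D\binom N2}\sum_{\tau,M}\min\{\mu(M),\mu(\tau M)\}\,\big(f(\tau M)-f(M)\big)\big(g(\tau M)-g(M)\big).
$$

The heat-bath acceptance probability is at least half the Metropolis one. All our upper bounds on running times therefore hold for that rule after doubling.

### 2.2 Held and free tuples

Given $M\sim\mu$, declare each $e\in M$ *free* with probability $1/A(e)$, independently. The other tuples are *held*. Let $K$ be the set of held tuples, let $m=m(K)=N-|K|$, and put $W=A-1$. The joint law is

$$
\mathbb P(M,K)\propto\mathbf 1\{K\subseteq M\}\prod_{e\in K}W(e).\tag{2.1}
$$

Given $K$, the free tuples form a uniform matching of the uncovered points. There are $(m!)^{D-1}$ such matchings, so

$$
\mathbb P(K)\propto(m(K)!)^{D-1}\prod_{e\in K}W(e).\tag{2.2}
$$

A constant fraction of the tuples is typically free. Define

$$
m_0=\Big\lceil\frac N{2B}\Big\rceil,\qquad\mathcal G=\{m\ge m_0\},\qquad\delta=e^{-N/(8B)}.
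$$

Given $M$, the count $m$ is a sum of independent Bernoulli variables with total mean at least $N/B$. The Chernoff bound gives

$$
\mathbb P(\mathcal G^c\mid M)\le\delta\quad\text{for every }M.\tag{2.3}
$$

Our main task is to show that reshuffling the free tuples removes a fraction $1/(2B)$ of the variance, and of the entropy, of any function of $M$.

## 3 Examples

**Permutation models.** Take $D=2$ and $\mu(\sigma)\propto\exp\big(\theta\sum_kh(k/N,\sigma(k)/N)\big)$ with $h$ bounded. This family includes the Mallows models for Spearman's footrule and rank correlation, in the scaling of Mukherjee (2016). By (1.3), the exchange algorithm mixes in $\Theta(N\log N)$ steps for every $h$ and every $\theta$.

**The conditional permutation test.** To test whether $X$ and $Y$ are independent given $Z$, Berrett et al. (2020) draw permutations with probability proportional to $\prod_kq(X_{\sigma(k)}\mid Z_k)$. Here $q$ is the conditional density of $X$. If $q(x\mid z)\le B\,q(x\mid z')$ for all $x,z,z'$, then Assumption 1 holds after rescaling, for every data set.

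**Conditional inference about dependence.** Sei and Yano (2024) study densities of the form $\exp(\theta^\top h(x))\prod_iu_i(x_i)$ with unknown functions $u_i$. Given the $D$ unordered marginal samples, the data follow (1.2) with $c/\varepsilon=-\theta^\top h$. The exchange algorithm is used to compute the conditional score. For bounded $h$ and fixed $\theta$, each draw costs $O(N\log N)$ evaluations of $h$.

## 4 Mixing Theory

We write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$ and $\mu_e=\mu(e\in M)$. The mixing time $t_{\rm mix}(\zeta)$ is the first time at which $\|P_t-\mu\|_{\rm TV}\le\zeta$ for every initial law, and $t_{\rm mix}=t_{\rm mix}(1/4)$. Assumption 1 is in force throughout.

### 4.1 Relaxation time for any number of marginals

**Theorem 1 (Spectral gap).** If $N\ge16B^2$, then for every $D\ge2$ and every $f$,

$$
\operatorname{Var}_\mu f\le2B^2DN\,\mathcal E(f,f).
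$$

In particular, from a uniformly random matching, $\|P_t-\mu\|_{\rm TV}\le\zeta$ once $t\ge B^2DN\big(N\log B+2\log(1/\zeta)\big)$.

The condition on $N$ does not involve $D$. At fixed $B$, the number of steps is linear in the number of marginals.

### 4.2 Entropy decay and mixing time

**Theorem 2 (Entropy decay).** There is $N_0=N_0(D,B)$ such that, for $N\ge N_0$ and every $f>0$,

$$
\operatorname{Ent}_\mu f\le4B^2DN\,\mathcal E(f,\log f).
$$

Consequently $\mathrm{KL}(P_t\|\mu)\le e^{-t/(4B^2DN)}\,\mathrm{KL}(P_0\|\mu)$, and

$$
t_{\rm mix}(\zeta)\le4B^2DN\,\log\frac{N\log(BN^{D-1})}{2\zeta^2}.
$$

The same statements hold for all $N\ge2$ with $4B^2$ replaced by a constant that depends only on $D$ and $B$.

This is the upper bound in (1.3). It also lets us compute the normalizing constant $\operatorname{per}(A)=\sum_M\prod_{e\in M}A(e)$, which is the $D$-dimensional permanent of $A$.

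**Corollary 3 (Multidimensional permanents).** Fix $D$ and $B$. For $\zeta\in(0,1)$, a randomized algorithm approximates $\operatorname{per}(A)$ within relative error $\zeta$, with probability at least $3/4$, using $O(N^3\zeta^{-2}\log(N/\zeta))$ evaluations of $A$ in expectation.

For $D\ge3$, this improves the polynomial-factor approximation of Barvinok and Samorodnitsky (2011). Compared with the deterministic method of Barvinok (2017), it runs in polynomial time and allows any fixed $B$.

### 4.3 Lower bounds

**Proposition 4 (Sharpness).** Fix $D$ and $B$, and let $N\to\infty$.

1. For every choice of weights, $t_{\rm mix}\ge(\frac14-o(1))DN\log N$.
2. Suppose $D\ge6$ and $B\ge60$. For all large even $N$, there are weights and a nonconstant $F$ with $\operatorname{Var}_\mu F\ge c_0B^2DN\,\mathcal E(F,F)$, where $c_0>0$ is an absolute constant.

The entropy inequality implies the variance inequality by linearization. Hence the factor $B^2DN$ in both theorems is optimal up to an absolute constant. In particular, the exponential dependence on $1/\varepsilon$ is a property of the algorithm.

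### 4.4 Accuracy for entropic transport

Let $p(e)=\mu_e/N$ be the law of a uniformly chosen tuple of $M\sim\mu$. It has exactly the required marginals.

**Theorem 5 (Distance to the EOT plan).** If $N\ge16B^2$, then

$$
\mathrm{KL}(p\|\pi)\le\frac{8(D-1)B^3}{N}.
$$

By Pinsker's inequality, a random tuple of the output at time $t$ is within $\|P_t-\mu\|_{\rm TV}+2\sqrt{DB^3/N}$ of $\pi$ in total variation.

## 5 Discussion

We showed that, for bounded costs, the exchange algorithm mixes at the same order in $N$ as an unweighted shuffle. We also found the worst-case order of its relaxation time jointly in $N$, $D$ and $B$.

The results have limits. They do not cover forbidden tuples. The threshold $N_0$ in our proof of Theorem 2 is exponential in $D$, so Theorem 1 is the relevant bound when $D$ is large. If the range of the cost grows linearly with $D$, then $B$ is exponential in $D$, and a useful bound would need further structure.

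Several questions remain. We do not know the best power of $B$ for $D\le5$, or whether the chain has a cutoff. We also analyzed one swap at a time, whereas Berrett et al. (2020) implement many disjoint swaps in parallel.

## Appendix A. Support Results

We write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$ and $\phi(u)=u\log u-u+1\ge0$. We use the standard identities

$$
\operatorname{Var}f=\min_a\mathbb E(f-a)^2,\qquad\operatorname{Ent}f=\min_{a>0}\mathbb E[a\,\phi(f/a)].\tag{A.1}
$$

Suppose a swap replaces $e,e'\in M$ by $\tilde e,\tilde e'$. Then

$$
\frac{\mu(M)}{A(e)A(e')}=\frac{\mu(\tau M)}{A(\tilde e)A(\tilde e')}\le\min\{\mu(M),\mu(\tau M)\}.\tag{A.2}
$$

In particular, $\mu(\tau M)\le B^2\mu(M)$.

**Lemma 6 (Random transpositions).** Let $M$ be a uniform matching on $[m]^D$ with $m\ge2$, and set

$$
\mathcal D(f,g)=\frac12\sum_\tau\mathbb E\big[(f(\tau M)-f(M))(g(\tau M)-g(M))\big].
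$$

Then $\operatorname{Var}f\le\mathcal D(f,f)/m$, and $\operatorname{Ent}f\le2\mathcal D(f,\log f)/m$ for $f>0$.

*Proof.* For one uniform permutation, with the sum over its $\binom m2$ transpositions, these are the known spectral gap (Diaconis and Shahshahani, 1981) and modified log-Sobolev inequality (Goel, 2004; Bobkov and Tetali, 2006). Indexing tuples by their first coordinate identifies $M$ with $D-1$ independent uniform permutations. Both inequalities tensorize. Swaps in the first coordinate only add nonnegative terms. ∎

**Lemma 7 (Comparison).** If $m_0\ge2$, then

$$
\mathbb E[\operatorname{Var}(f\mid K);\mathcal G]\le BDN\,\mathcal E(f,f),\qquad\mathbb E[\operatorname{Ent}(f\mid K);\mathcal G]\le2BDN\,\mathcal E(f,\log f).
$$

*Proof.* Given $K$, let $\mathcal D_K$ be the form of Lemma 6 on the uncovered points. Given $M$, the two tuples involved in a swap are both free with probability $1/(A(e)A(e'))$. By (A.2),

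$$
\mathbb E\,\mathcal D_K(f,g)\le D\binom N2\mathcal E(f,g)\qquad\text{for }g=f\text{ and }g=\log f.
$$

Apply Lemma 6 and use $1/m\le2B/N$ on $\mathcal G$. ∎

**Lemma 8 (The disjointness matrix).** Let $m\ge2$ and $H(e,e')=\mathbf 1\{e,e'\text{ disjoint}\}$ on $[m]^D$. For every real vector $x$,

$$
\Big(\frac m{m-1}\Big)^{D-1}x^\top Hx-\Big(\sum_ex_e\Big)^2\le\frac{m^{D-1}}{m-1}\sum_ex_e^2.
$$

*Proof.* Let $J$ be the $m\times m$ matrix of ones. Then $H=(J-I)^{\otimes D}$ and $(\sum_ex_e)^2=x^\top J^{\otimes D}x$. Use a tensor eigenbasis, and let $j$ count the factors orthogonal to the constants. For $j=0$, the quadratic form on the left has eigenvalue $m^{D-1}(m-1)-m^D<0$. For $j\ge1$, its eigenvalue is $(-1)^jm^{D-1}(m-1)^{1-j}$, which is at most $m^{D-1}/(m-1)$. ∎

**Lemma 9 (Additive statistics).** Suppose a random matching satisfies

$$
\operatorname{Var}\sum_{e\in M}g(e)\le\kappa\,\mathbb E\sum_{e\in M}g(e)^2\quad\text{for all }g.\tag{A.3}
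$$

Then, for all $f$,

$$
\sum_e\mathbb P(e\in M)\big(\mathbb E[f\mid e\in M]-\mathbb Ef\big)^2\le\kappa\operatorname{Var}f.\tag{A.4}
$$

The uniform matching on $[m]^D$ satisfies (A.3) with $\kappa=m/(m-1)$.

*Proof.* Take $g(e)=\mathbb E[f\mid e\in M]-\mathbb Ef$. The left side of (A.4) equals both $\mathbb E\sum_{e\in M}g(e)^2$ and $\operatorname{Cov}(f,\sum_{e\in M}g(e))$. Cauchy–Schwarz and (A.3) give (A.4).

In the uniform case, a tuple has probability $m^{1-D}$ and a disjoint pair has probability $(m(m-1))^{1-D}$. The variance in (A.3) is therefore

$$
m^{1-D}\sum_eg(e)^2+m^{2-2D}\Big[\Big(\frac m{m-1}\Big)^{D-1}g^\top Hg-\Big(\sum_eg(e)\Big)^2\Big].
$$

Now apply Lemma 8. ∎

## Appendix B. Proofs of Section 4.1

For weights $w\ge0$, define a law on partial matchings by

$$
\nu_w(K)=\frac{\mathbf 1\{m(K)\ge m_0\}}{Z(w)}\,(m(K)!)^{D-1}\prod_{e\in K}w(e).
$$

By (2.2), $\nu_W$ is the law of $K$ given $\mathcal G$. We write $K+e$ and $K-e$ for insertion and deletion.

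**Lemma 10 (Poincaré inequality for held tuples).** Suppose $0\le w\le w_*<m_0$. Under $\nu_w$, every function $h$ satisfies

$$
\Big(1-\frac{w_*}{m_0}\Big)\operatorname{Var}h\le Q(h):=\mathbb E\sum_{e\in K}\big(h(K)-h(K-e)\big)^2.
$$

*Proof.* Put $r(K,e)=w(e)/m(K)^{D-1}$ if $m(K)>m_0$ and $e$ is disjoint from all tuples of $K$. Otherwise put $r(K,e)=0$. Terms with zero rate are omitted below. Since $\nu_w(K)r(K,e)=\nu_w(K+e)$ for $e\notin K$, every $F$ satisfies

$$
\mathbb E\sum_{e\in K}F(K-e,e)=\mathbb E\sum_er(K,e)F(K,e).\tag{B.1}
$$

Let $v(K,e)=h(K+e)-h(K)$, and define

$$
b(K)=\sum_er(K,e)v(K,e),\qquad d(K)=\sum_{e\in K}v(K-e,e),\qquad Lh=b-d.
$$

The generator $L$ inserts $e$ at rate $r(K,e)$ and deletes each tuple at rate one. It is reversible and irreducible on the support of $\nu_w$, and $-\mathbb E[hLh]=Q(h)$.

The product $R=r(K,e)r(K+e,e')$ is symmetric in $e,e'$. Abbreviate $v=v(K,e)$ and $v'=v(K,e')$. Put $\omega=v(K+e,e')-v'$, which also equals $v(K+e',e)-v$. Applying (B.1) once and twice, respectively, gives

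$$
\mathbb E[bd]=\mathbb E\sum_{e,e'}R\,v(v'+\omega),\qquad\mathbb E[d^2]=Q(h)+\mathbb E\sum_{e,e'}R\,(v+\omega)(v'+\omega).
$$

After symmetrizing the first identity, we obtain

$$
\mathbb E(Lh)^2=Q(h)+\mathbb E\sum_{e,e'}R\,\omega^2+\mathbb E\Big[b^2-\sum_{e,e'}R\,vv'\Big].\tag{B.2}
$$

We bound the last bracket for each $K$. If $m\le m_0+1$, then $R=0$ and the bracket is nonnegative. Otherwise, on the $m^D$ tuples of uncovered points,

$$
R=r(K,e)\,r(K,e')\Big(\frac m{m-1}\Big)^{D-1}H(e,e').
$$

Lemma 8 with $x_e=r(K,e)v(K,e)$ bounds the bracket below by

$$
-\frac{m^{D-1}}{m-1}\sum_er(K,e)^2v(K,e)^2\ \ge\ -\frac{w_*}{m_0}\sum_er(K,e)v(K,e)^2.
$$

By (B.1) and (B.2), $\mathbb E(Lh)^2\ge(1-w_*/m_0)Q(h)$. Taking $h$ to be an eigenfunction shows that every nonzero eigenvalue of $-L$ is at least $1-w_*/m_0$. ∎

**Proposition 11 (Variance of the free part).** If $N\ge16B^2$, then

$$
\operatorname{Var}_\mu f\le2B\,\mathbb E[\operatorname{Var}(f\mid K);\mathcal G].
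$$

*Proof.* Here $m_0\ge8B$ and $\delta\le e^{-2}$. A superscript $\circ$ denotes conditioning on $\mathcal G$, which does not change the law of $M$ given $K$.

Let $h(K)$ be the average of $f$ over all matchings containing $K$. Then $h(K)=\mathbb E[f\mid K]$. For a tuple $e$ of uncovered points,

$$
h(K+e)=\mathbb E[f\mid K,e\in M],\qquad r(K,e)\le(B-1)\,\mathbb P(e\in M\mid K),
$$

where $r$ is defined with $w=W$. Lemma 10, (B.1) and the uniform case of Lemma 9 give

$$
\operatorname{Var}^\circ h\le\tfrac87Q(h)\le\big(\tfrac87\big)^2(B-1)\,\mathbb E^\circ\operatorname{Var}(f\mid K).
$$

By the law of total variance, $\operatorname{Var}^\circ f\le\frac{64}{49}B\,\mathbb E^\circ\operatorname{Var}(f\mid K)$. Finally, (A.1) and (2.3) give

$$
(1-\delta)\operatorname{Var}_\mu f\le\mathbb E[(f-\mathbb E^\circ f)^2;\mathcal G]=\mathbb P(\mathcal G)\operatorname{Var}^\circ f.
$$

The claim follows because $\frac{64}{49}(1-e^{-2})^{-1}<2$. ∎

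**Proof of Theorem 1.** Combine Proposition 11 with Lemma 7. The uniform law has density at most $B^N$ with respect to $\mu$. Hence $\chi^2(P_t\|\mu)\le B^Ne^{-t/(B^2DN)}$, which gives the bound in total variation. ∎

## Appendix C. Proofs of Section 4.2

We first bound the information that individual held tuples carry. Write $\nu_e=\nu_W(e\in K)$.

**Lemma 12.** Fix $\alpha>1$. For all $N$ sufficiently large in terms of $D,B,\alpha$, and every $h>0$ with mean one under $\nu_W$,

$$
\sum_e\nu_e\,\phi\big(\mathbb E_{\nu_W}[h\mid e\in K]\big)\le\alpha\operatorname{Ent}_{\nu_W}h.
$$

*Proof.* We show that for every $y\ge0$,

$$
\log\frac{Z(Wy)}{Z(W)}=\log\mathbb E_{\nu_W}\prod_{e\in K}y_e\le\frac1\alpha\sum_e\nu_e(y_e^\alpha-1).\tag{C.1}
$$

This suffices. Put $u_e=\mathbb E[h\mid e\in K]$ and $y_e=u_e^{1/\alpha}$, ignoring tuples with $\nu_e=0$. The Gibbs variational principle then gives

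$$
\operatorname{Ent}h\ge\sum_e\nu_eu_e\log y_e-\log\mathbb E\prod_{e\in K}y_e\ge\frac1\alpha\sum_e\nu_e\phi(u_e).
$$

Let $\Lambda=(1-1/\alpha)m_0/B$. It tends to infinity with $N$, and we assume $\Lambda\ge1$.

*Step 1: bounded tilts.* Suppose $y\le\Lambda$. Set $z(t)=1+t(y^\alpha-1)$ and $F(t)=\log Z(Wz(t)^{1/\alpha})$. For $0\le t<1$, with $g=(y^\alpha-1)/z(t)$,

$$
F''(t)=\frac1{\alpha^2}\operatorname{Var}\sum_{e\in K}g(e)-\frac1\alpha\,\mathbb E\sum_{e\in K}g(e)^2.
$$

The moments are under $\nu_w$ with $w=Wz(t)^{1/\alpha}\le(1-1/\alpha)m_0$. Lemma 10 gives $F''\le0$. Thus $F(1)-F(0)\le F'(0)$, which is (C.1).

*Step 2: a lower bound on $\nu_e$.* If $e$ and $e'$ differ in one coordinate, a swap maps the matchings containing $e'$ bijectively to those containing $e$. So $\mu_{e'}\le B^2\mu_e$. The $N^{D-1}$ tuples with a given first coordinate have total probability one, and hence $\mu_e\ge B^{-2(D-1)}N^{1-D}$.

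Given $M$ and that $e\in M$ is held, the other $N-1$ marks remain independent. So $\mathcal G$ has conditional probability at least $1/2$ for large $N$. Therefore

$$
\nu_e\ge\frac{\mu_eW(e)}{2B}\ge\frac1{(2B^3)^D}\cdot\frac{W(e)}{m_0^{D-1}}.\tag{C.2}
$$

*Step 3: arbitrary tilts.* Let $\mathcal L=\{e:y_e>\Lambda\}$. Let $\bar y$ equal $y$ outside $\mathcal L$ and zero on $\mathcal L$. Deleting tuples preserves the condition $m\ge m_0$. Each deletion multiplies $(m!)^{D-1}$ by at least $m_0^{D-1}$. Separating $K\cap\mathcal L$ from the rest of $K$ thus gives

$$
Z(Wy)\le Z(W\bar y)\prod_{e\in\mathcal L}\Big(1+\frac{W(e)y_e}{m_0^{D-1}}\Big).
$$

Take $N$ so large that $\Lambda^{\alpha-1}\ge\alpha(2B^3)^D$. By (C.2), the logarithm of the product is at most $\alpha^{-1}\sum_{e\in\mathcal L}\nu_ey_e^\alpha$. Adding the bound of Step 1 for $\bar y$ proves (C.1). ∎

The next result is a weighted version of the entropy subadditivity inequalities for uniform permutations (Carlen et al., 2006; Caputo and Salez, 2024).

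**Proposition 13 (Entropic independence).** Let $\kappa_N=\kappa_N(D,B)$ be the smallest constant such that

$$
\sum_e\mu_e\,\phi\big(\mathbb E_\mu[f\mid e\in M]\big)\le\kappa_N\operatorname{Ent}_\mu f
$$

for all weights in $[1,B]$ and all $f>0$ with mean one. Then $\kappa_N\le N$ and $\limsup_{N\to\infty}\kappa_N\le1$.

*Proof.* The events $\{e\in M\}$ with a given first coordinate partition the space. Jensen's inequality for each of these $N$ partitions gives $\kappa_N\le N$.

Fix $\alpha>1$ and $\gamma\in(0,1)$. Replacing $(A,B)$ by $(A/\gamma,B/\gamma)$ leaves $\mu$ unchanged. In this proof, $K$, $\mathcal G$, $\delta$ and $\nu_e$ refer to the rescaled weights. Each $e\in M$ is now held with a probability that is at least $1-\gamma$ and does not depend on the rest of $M$.

Write $u_e=\mathbb E[f\mid e\in M]=\mathbb E[f\mid e\in K]$ and $u_e^\circ=\mathbb E^\circ[f\mid e\in K]$. Splitting each event $\{e\in K\}$ along $\mathcal G$ and using convexity,

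$$
(1-\gamma)\sum_e\mu_e\phi(u_e)\le\mathbb P(\mathcal G)\sum_e\nu_e\phi(u_e^\circ)+N\,\mathbb E[\phi(f);\mathcal G^c].\tag{C.3}
$$

By (2.3), the last term is at most $N\delta\operatorname{Ent}f$.

Let $a=\mathbb E^\circ f$. Since $\log a\le a-1$, we have

$$
\phi(u)\le a\,\phi(u/a)+(u-1)\log a.
$$

We insert this in (C.3) and bound the two resulting sums. For the first, Lemma 12 with $h=\mathbb E[f\mid K]/a$, Jensen's inequality and (A.1) give

$$
\mathbb P(\mathcal G)\sum_e\nu_e\,a\,\phi(u_e^\circ/a)\le\alpha\,\mathbb P(\mathcal G)\operatorname{Ent}^\circ f\le\alpha\,\mathbb E[\phi(f);\mathcal G]\le\alpha\operatorname{Ent}f.
$$

For the second, take $N$ so large that $\delta\le1/8$. Then

$$
|a-1|=\frac{|\mathbb E[f-1;\mathcal G^c]|}{\mathbb P(\mathcal G)}\le2\delta\,\mathbb E|f-1|\le\tfrac12,
$$

so $|\log a|\le4\delta\,\mathbb E|f-1|$. By Pinsker's inequality,

$$
\mathbb P(\mathcal G)\sum_e\nu_e(u_e^\circ-1)\log a=\mathbb E[(f-1)|K|;\mathcal G]\log a\le4N\delta\,(\mathbb E|f-1|)^2\le8N\delta\operatorname{Ent}f.
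$$

Thus $\kappa_N\le(\alpha+9N\delta)/(1-\gamma)$ for large $N$. Let $N\to\infty$, and then let $\alpha\downarrow1$ and $\gamma\downarrow0$. ∎

We return to the original weights.

**Proposition 14 (Entropy of the free part).** For $N\ge N_0(D,B)$ and every $f>0$,

$$
\operatorname{Ent}_\mu f\le2B\,\mathbb E[\operatorname{Ent}(f\mid K);\mathcal G].
$$

*Proof.* We reveal the held tuples gradually. Let $A_s=1+sW$ for $s\in[0,1]$. With independent uniform variables $U_e$ on $[0,1]$, set

$$
K_s=\{e\in M:U_e>A_s(e)/A(e)\}.
$$

Then $K_1=\emptyset$, and we may take $K=K_0$. Given $K_s$, the remaining tuples follow the Gibbs law with weights $A_s\in[1,B]$ on the uncovered points. Define

$$
f_s=\mathbb E[f\mid K_s],\qquad S(s)=\mathbb E\operatorname{Ent}(f\mid K_s).
$$

The function $S$ is continuous on $[0,1]$ and smooth on $(0,1)$, and $S(1)=\operatorname{Ent}_\mu f$.

For small $t>0$, the set $K_s$ is obtained from $K_{s-t}$ by keeping each tuple independently with probability $(1-s)/(1-s+t)$, whatever $M$ is. Hence $f_s=\mathbb E[f_{s-t}\mid K_s]$, and

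$$
S(s)-S(s-t)=\mathbb E\big[f_s\,\phi(f_{s-t}/f_s)\big].
$$

Given $(M,K_s)$, each $e\in M\setminus K_s$ belongs to $K_{s-t}$ independently with probability $tW(e)/A_s(e)$. There are three cases.

- If no tuple is added, then $f_{s-t}=f_s+O(t)$, and the contribution is $O(t^2)$.
- Two or more tuples are added with probability $O(t^2)$.
- If only $e$ is added, then $f_{s-t}=\mathbb E[f\mid K_s,e\in M]+O(t)$.

Letting $t\downarrow0$ gives

$$
S'(s)=\mathbb E\sum_{e\notin K_s}\frac{W(e)}{A_s(e)}\,\mathbb P(e\in M\mid K_s)\,f_s\,\phi\Big(\frac{\mathbb E[f\mid K_s,e\in M]}{f_s}\Big).
$$

We have $W(e)/A_s(e)\le\beta(s):=(B-1)/(1+s(B-1))$, and $\int_0^1\beta=\log B$. Apply Proposition 13 to the remaining matching, with $\kappa_0=\kappa_1=0$. This gives

$$
S'(s)\le\beta(s)\,\mathbb E\big[\kappa_{m(K_s)}\operatorname{Ent}(f\mid K_s)\big].
$$

Choose $\eta>0$ with $B^\eta\le3/2$. Take $N$ so large that $\kappa_n\le1+\eta$ for all $n\ge m_0$. The event $\{m(K_s)<m_0\}$ is contained in $\mathcal G^c$. Using (A.1) with $a=\mathbb Ef$, and then (2.3),

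$$
\mathbb E[\operatorname{Ent}(f\mid K_s);\,m(K_s)<m_0]\le\delta S(1).\tag{C.4}
$$

Therefore $S'\le(1+\eta)\beta\,\big(S+N\delta S(1)\big)$. Grönwall's inequality and (C.4) at $s=0$ give

$$
S(1)\le B^{1+\eta}\big(S(0)+N\delta S(1)\big)\le\tfrac32B\Big(\mathbb E[\operatorname{Ent}(f\mid K);\mathcal G]+(N+1)\delta S(1)\Big).
$$

For large $N$ we have $\frac32B(N+1)\delta\le\frac14$. Rearranging proves the claim. ∎

**Proof of Theorem 2.** Proposition 14 and Lemma 7 give the functional inequality. For $f_t=dP_t/d\mu$, we have $\frac d{dt}\operatorname{Ent}f_t=-\mathcal E(f_t,\log f_t)$, which gives the decay. The mixing bound follows from Pinsker's inequality and

$$
\mathrm{KL}(P_0\|\mu)\le\log\big(B^N(N!)^{D-1}\big)\le N\log(BN^{D-1}).
$$

For $N<N_0$, any two values of $\mu$ have ratio at most $B^N$. By (A.1) and Lemma 6, $\operatorname{Ent}_\mu f\le B^{N_0}DN\,\mathcal E(f,\log f)$. ∎

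**Proof of Corollary 3.** We may assume $B>1$. Let $J=\lceil N\log B\rceil$ and $Z_j=\operatorname{per}(A^{j/J})$, with entrywise powers. Then $Z_0=(N!)^{D-1}$. The ratio $Z_{j+1}/Z_j$ is the mean of $\prod_{e\in M}A(e)^{1/J}\in[1,3]$ under the Gibbs law with weights $A^{j/J}$.

Estimate each ratio by the mean of $n$ independent exact samples. The product of the estimates is unbiased and has relative variance at most $(1+1/n)^J-1$. By Chebyshev's inequality, some $n=O(J/\zeta^2)$ gives relative error $\zeta$ with probability at least $7/8$.

Now replace each exact sample by one within total variation $1/(8nJ)$. This adds at most $1/8$ to the failure probability. By Theorem 2, each of the $nJ$ samples takes $O(N\log(N/\zeta))$ steps in expectation. ∎

## Appendix D. Proofs of Sections 4.3 and 4.4

**Proof of Proposition 4.**

*Part 1.* Start from the matching $\{(k,\dots,k):k\in[N]\}$. Let $Y$ count the tuples whose first two coordinates are equal. Since $\mu(\tau M)\le B^2\mu(M)$, a given point of the first sample shares a tuple with a given point of the second with probability at most $B^2/N$. So $\mathbb E_\mu Y\le B^2$.

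At time $t$, the count $Y$ is at least the number of labels that no proposal has selected in coordinate 1 or 2. A label has this property with probability $\rho=e^{-4t/(DN)}$. Two labels both have it with probability $\rho^2e^{4t/(DN(N-1))}$.

Take $t=(1-\eta)DN\log N/4$ with $\eta\in(0,1)$ fixed. Then $N\rho=N^\eta$, and Chebyshev's inequality gives $Y\ge N^\eta/2$ with probability tending to one. Under $\mu$, this event has probability tending to zero.

*Part 2.* In each of the first six samples, give half of the points the sign $+1$ and half the sign $-1$. Call a tuple *heavy* if its signs agree in coordinates 1–3 and also agree in coordinates 4–6. Call it *light* otherwise. Set $A=B$ on heavy tuples and $A=1$ on light ones. Let $s(e)$ and $s'(e)$ be the majority signs of the two blocks, and put

$$
F(M)=\sum_{e\in M}s(e)s'(e).
$$

The counts $(n_x)$ of the 64 sign patterns have probability proportional to $\prod_xA_x^{n_x}/n_x!$, subject to balanced signs in every coordinate. There are polynomially many such count vectors. By Stirling's formula, the frequencies concentrate at the maximizer of $\sum_x\rho_x\log(A_x/\rho_x)$ over balanced probability vectors $\rho$. The unconstrained maximizer $\rho_x\propto A_x$ is balanced. Four patterns are heavy, so the number $\ell$ of light tuples satisfies

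$$
\ell/N\to15/(B+15)\le1/5\quad\text{in probability}.
$$

To bound the variance, split each heavy tuple into its coordinates 1–3 and its coordinates 4 to $D$. Condition on the light tuples and on the two collections of parts. The $n=N-\ell$ parts on each side are then paired uniformly. The conditional variance of $F$ is

$$
\frac{n^2}{n-1}\,(1-\bar s^2)(1-\bar s'^2),
$$

where bars denote averages over heavy tuples. If $\ell\le N/4$, balance gives $|\bar s|,|\bar s'|\le\ell/n\le1/3$, so this variance is at least $16N/27$. Hence $\operatorname{Var}_\mu F\ge N/2$ for large $N$.

To bound the Dirichlet form, consider a swap that changes $F$. It exchanges opposite signs in one of the first six coordinates, and it flips a majority in one of its two tuples. That tuple is light both before and after the swap. The other tuple has one sign changed, so it cannot be heavy both before and after. Thus both tuples are light before the swap, or both are light after it. A swap changes $F$ by at most 4. By reversibility,

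$$
\mathcal E(F,F)\le16\cdot\frac6D\cdot\mathbb E_\mu\frac{\ell(\ell-1)}{N(N-1)}\le\frac{96\cdot15^2}{DB^2}
$$

for large $N$. Combining the two bounds proves the claim. ∎

**Proof of Theorem 5.** Put $q(e)=\mu_e/A(e)$, $x=\sum_eq(e)$ and $\bar q=q/x$. Note that $x\ge N/B$.

*Step 1: reduction to the dependence in $\bar q$.* The solution of (1.1) has the form $\pi(e)=A(e)\prod_iu_i(e_i)$ with positive $u_i$ (Csiszár, 1975; see also Wu and Blei, 2026, Appendix C). Define

$$
\sigma(e)=\frac xN\,A(e)\prod_i\bar q_i(e_i).
$$

The function $\log(\pi/\sigma)$ is a sum of functions of single coordinates, and $p$ and $\pi$ have the same marginals. Hence

$$
\sum_e\sigma\,\phi(p/\sigma)=\mathrm{KL}(p\|\pi)+\sum_e\sigma\,\phi(\pi/\sigma)\ge\mathrm{KL}(p\|\pi).
$$

Since $p=(x/N)A\bar q$ and $A\le B$, we obtain

$$
\mathrm{KL}(p\|\pi)\le\frac{Bx}N\,\mathrm{KL}\Big(\bar q\,\Big\|\,\prod_i\bar q_i\Big)\le\frac BN\sum_{i=2}^DxI_i.\tag{D.1}
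$$

Here $I_i$ is the mutual information under $\bar q$ between coordinate $i$ and all the others, and the last step uses the chain rule. It remains to show that $xI_i\le8B^2$.

*Step 2: an identity from swaps.* Fix $i$ and write $e=(y,a)$, where $a$ is coordinate $i$. Let $q(y)=\sum_aq(y,a)$. Let $X_b\in[1/B,1]$ be the reciprocal weight of the tuple of $M$ whose $i$th coordinate is $b$. Define

$$
x_b=\mathbb EX_b=\sum_yq(y,b),\qquad\Delta_b(e)=\mathbb E[X_b\mid e\in M]-x_b,\qquad\Delta=\sum_b\Delta_b.
$$

For $a\ne b$, sum the equality in (A.2) over the matchings containing $(y,a)$. This gives

$$
q(y,a)\big(x_b+\Delta_b(y,a)\big)=q(y,b)\big(x_a+\Delta_a(y,b)\big),\tag{D.2}
$$

which is trivial for $a=b$. Both parentheses lie in $[1/B,1]$, so $q(y,a)\le Bq(y)/N$. Summing (D.2) over $b$ gives

$$
x\,q(y,a)-q(y)\,x_a=\sum_bq(y,b)\Delta_a(y,b)-q(y,a)\Delta(y,a).
$$

We bound KL divergence by $\chi^2$ divergence. Then we use Cauchy–Schwarz on the first term, and $q(y,a)/(q(y)x_a)\le B^2/N$ on the second:

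$$
xI_i\le\sum_{y,a}\frac{\big(x\,q(y,a)-q(y)x_a\big)^2}{x\,q(y)\,x_a}\le\frac2x\sum_a\frac1{x_a}\sum_eq(e)\Delta_a(e)^2+\frac{2B^2}{xN}\sum_eq(e)\Delta(e)^2.\tag{D.3}
$$

*Step 3: bounding the fluctuations.* Apply Proposition 11 to $\sum_{e\in M}g(e)$, and apply the uniform case of Lemma 9 given $K$. Since $m_0\ge8$, the law $\mu$ satisfies (A.3) with $\kappa=3B$. By (A.4) and $q(e)\le\mu_e$,

$$
\sum_eq(e)\Delta_a(e)^2\le\kappa\operatorname{Var}X_a\le\kappa x_a,\qquad\sum_eq(e)\Delta(e)^2\le\kappa\operatorname{Var}\sum_{e\in M}\frac1{A(e)}\le\kappa^2x.
$$

Substituting in (D.3) gives

$$
xI_i\le\frac{2\kappa N}x+\frac{2\kappa^2B^2}N\le6B^2+\frac98B^2\le8B^2.
$$

Together with (D.1), this proves the theorem. ∎
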